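# THE NUMBER OF FACETS OF THE CONVEX HULL OF BASIC FEASIBLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a nonempty, not necessarily bounded, set

$$X=\{x\in R^n \mid Ax=c,\ x\geqslant 0\}, \tag{1.1}$$

where $A$ is a $k\times n$ matrix of rank $k$. We put $d=n-k$ and say that $X$ is of *type* $(d,k)$. Let $X_{\mathrm p}$ be the convex hull of the vertices of $X$, i.e. of its basic feasible solutions. We study the following question.

PROBLEM F. Find the largest number $\Phi(d,k)$ of facets of $X_{\mathrm p}$ over all sets $X$ of type $(d,k)$.

The question is suggested by Czochralska's paper [6] on bilinear programming over unbounded sets. Her boundedness conditions (ii′), (iii′) and the quantities (3.20), (3.21), (3.24), (3.25) in her optimality test are maxima over sets of the form $X_{\mathrm p}$. She observes that no system of linear conditions defining $X_{\mathrm p}$ is at hand, and avoids constructing one. Problem F asks how many inequalities such a system may need, when it is written in the original variables.

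If $X$ is bounded, then $X_{\mathrm p}=X$. Otherwise new inequalities appear.

Example 1. Let $X=\{x\in R^4\mid x_1+x_2=x_3+x_4,\ x_2+x_4=1,\ x\geqslant0\}$. The vertices are $(1,0,0,1)$, $(0,1,1,0)$ and $(0,\frac12,0,\frac12)$, and $X_{\mathrm p}$ is cut from $X$ by $x_1\leqslant x_4$.

There are at most $\binom nk$ vertices, and a facet of $X_{\mathrm p}$ is spanned by at most $d$ of them. Hence

$$\Phi(d,k)\leqslant\binom nk^{d}. \tag{1.2}$$

This bound treats the vertices as arbitrary points, although they depend on only $k(n+1)$ numbers. Nevertheless, from three equations on it is correct up to a constant factor in the exponent. We prove the following.

(a) If $k\leqslant2$, then $X_{\mathrm p}$ is given by an explicit system with at most $3n/2$ inequalities (Theorem 1).

(b) There is an absolute constant $\kappa>0$ such that $\Phi(d,k)\geqslant\binom nk^{\kappa d}$ for all $k\geqslant3$ and $d\geqslant2$ (Theorem 3). Thus three equations can give $n^{\Theta(n)}$ facets. With $k$ unrestricted the maximum is $2^{\Theta(n^2)}$, although $X$ itself has at most $2^n$ nonempty faces.

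(c) For fixed $d\geqslant3$, the exact order of $\Phi(d,k)$ as $n\to\infty$ is $n^{\lfloor d/2\rfloor\lfloor (d-1)/2\rfloor}$ (Theorem 4).

We do not determine the best value of $\kappa$.

The face numbers of $X$ itself were studied by Klee [12] and by Billera and Lee [3]. The work on $X_{\mathrm p}$ known to us concerns hardness. Khachiyan et al. [11] and Boros et al. [4] prove that listing its vertices is NP-hard. The closest result is Proposition 10 of Angulo, Ahmed, Dey and Kaibel [2]: every 0/1 knapsack polytope is obtained by deleting the vertices of one face of an explicitly given polytope. By Proposition 1 below, it follows that $X_{\mathrm p}$ may have no description of polynomial size, even with auxiliary variables.

In [4] and in that proposition, the vertices are 0/1 vectors up to scaling. Such examples have at most $2^{O(n\log n)}$ facets, by the bound of Fleiner, Kaibel and Rote [8] for 0/1 polytopes (which Castillo and Ferroni [5] have recently shown to be nearly sharp). So they cannot give (b), and they say nothing about fixed $d$.

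Our constructions use three known devices: the deformed products of Amenta and Ziegler [1], the point–line configuration of Elekes [7], and the subdirect sums of McMullen [14].

Section 2 contains a reduction to bounded sets and the upper bounds. Auxiliary constructions are given in Section 3 and are used in Section 4 to prove the lower bounds. Section 5 contains examples.

**2. General properties of the set $X_{\mathrm p}$.** We write $\varphi(W)$ for the number of facets of a polytope $W$ in its affine hull, with $\varphi=0$ for a point. The vector of ones is denoted by $\mathbf 1$.

Remark 1. By passing to slack variables, every nonempty polyhedron without lines which is given in $R^d$ by $d+k$ inequalities becomes a set of type $(d,k)$. The function $\Phi$ is nondecreasing in each argument, since we may add to (1.1) a zero column, or a new variable with the equation $x_{n+1}=0$.

Remark 2. We use three elementary facts about a polytope $W$.

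(i) If $W'$ is a face of $W$, then $\varphi(W')\leqslant\varphi(W)$.

(ii) Let an affine function $\psi$ be nonnegative and not identically zero on $W$. Suppose that every affine function vanishing on the face $\psi=0$ is a multiple of $\psi$ on $W$. Then this face is a facet.

(iii) If $W\subset R^d$ is $d$-dimensional and polytopes $W_\nu\subset R^d$ tend to $W$ in the Hausdorff metric, then $\varphi(W_\nu)\geqslant\varphi(W)$ for large $\nu$.

For (iii), put the origin inside $W$. The polars converge, and a limit of polytopes with at most $N$ vertices has at most $N$ vertices.

If $c\neq0$, row operations bring the equations (1.1) to the form

$$h^{\mathrm T}x=1,\qquad Mx=0. \tag{2.1}$$

Put $K=\{x\geqslant0\mid Mx=0\}$. The vertices of $X$ are the points where the hyperplane $h^{\mathrm T}x=1$ meets the extreme rays of $K$. Thus $X_{\mathrm p}$ is a cross-section of the cone $K^+$ generated by the extreme rays on which $h^{\mathrm T}x>0$.

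PROPOSITION 1. *Let $P$ be a bounded set of type $(d,k)$, and let $f$ be an affine function which is positive at some vertex of $P$. Then the convex hull of the vertices at which $f>0$ is projectively equivalent to $X_{\mathrm p}$ for some $X$ of type $(d,k)$. Conversely, every $X_{\mathrm p}$ with $c\ne0$ arises in this way.*

Proof. If $P=\{0\}$, take $X=P$. Otherwise write the equations of $P$ in the form (2.1). Since $P$ is bounded, $h^{\mathrm T}x>0$ on $K\setminus\{0\}$, so the extreme rays of $K$ are spanned by the vertices of $P$. Multiplying the constant term of $f$ by $h^{\mathrm T}x$, we may assume that $f$ is linear.

The set $X=\{x\in K\mid f(x)=1\}$ is nonempty. Hence $f$ is not a combination of the rows of $M$, and $X$ is of type $(d,k)$. Its vertices are the points $v/f(v)$, where $v$ is a vertex of $P$ with $f(v)>0$. So the two polytopes are cross-sections of the same cone.

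For the converse, write $X$ in the form (2.1) and take $P=\{x\in K\mid\mathbf 1^{\mathrm T}x=1\}$ and $f(x)=h^{\mathrm T}x$. ∎

Remark 3. The algorithm of [6] also ranks vertices by a linear form, using Murty's method [15]. By Proposition 1, $\Phi(d,k)$ is also the largest number of facets of the convex hull of the vertices ranked above a given level, over all bounded sets of type $(d,k)$.

For a polytope $P$ and an affine subspace $L$ containing a vertex of $P$, let $P_L$ be the convex hull of the vertices of $P$ lying in $L$. The next corollary shows that the equations of $L$ cost nothing, however many there are.

COROLLARY 1. *If $P$ is a bounded set of type $(d,k)$, then $\varphi(P_L)\leqslant\Phi(d,k)$.*

Proof. Choose an affine function $w$ which vanishes on $L$ and at no vertex outside $L$. For small $\varepsilon>0$, the function $f=w+\varepsilon$ is positive exactly at the vertices where $w\geqslant0$. The polytope $P_L$ is the face $w=0$ of their convex hull. Apply Proposition 1 and Remark 2(i). ∎

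If $c=0$ or $k\leqslant1$, then $X_{\mathrm p}$ is a point or a simplex with vertices on the coordinate axes. If $k=2$ and $c\neq0$, a positive rescaling of the variables brings (2.1) to the form

$$h^{\mathrm T}x=1,\qquad \sum_{i\in I}x_i=\sum_{j\in J}x_j, \tag{2.2}$$

where $I$ and $J$ are disjoint and $|I|\leqslant|J|$.

THEOREM 1. *For the system* (2.2), *the set $X_{\mathrm p}$ consists of the points of $X$ such that $x_t=0$ whenever $t\notin I\cup J$ and $h_t\leqslant0$, and*

$$\sum_{t\in I,\ h_t\leqslant h_i}x_t\ \leqslant\sum_{j\in J,\ h_j>-h_i}x_j\qquad\text{for each } i\in I. \tag{2.3}$$

*Consequently, $\Phi(d,k)\leqslant3n/2$ for $k\leqslant2$.*

Proof. The cone $K^+$ is generated by the unit vectors $e_t$ with $t\notin I\cup J$, $h_t>0$, and by the sums $e_i+e_j$ with $i\in I$, $j\in J$, $h_i+h_j>0$. So a point $x\in K$ lies in $K^+$ if and only if the stated coordinates vanish and the supplies $x_i$ can be transported to the demands $x_j$ along the routes with $h_i+h_j>0$.

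By Gale's theorem [9], this is possible if and only if no set $S\subset I$ has a total supply greater than the total demand reachable from it. The reachable demands depend only on the largest $h_i$ with $i\in S$. Hence it suffices to test the sets in (2.3). There are $n+|I|\leqslant3n/2$ inequalities in all. ∎

We use McMullen's upper bound theorem [13] in the following form. For fixed $e\geqslant 2$, a polytope of dimension at most $e$ with at most $N$ vertices, or with at most $N$ facets, has $O(N^{\lfloor e/2\rfloor})$ faces.

PROPOSITION 2. *For fixed $d\geqslant3$ we have $\Phi(d,k)=O\big(n^{\lfloor d/2\rfloor\lfloor(d-1)/2\rfloor}\big)$.*

Proof. Let $T$ exceed $\mathbf 1^{\mathrm T}v$ for every vertex $v$ of $X$. Truncating $X$ by $\mathbf 1^{\mathrm T}x\leqslant T$, we see that $X$ has $O(n^{\lfloor d/2\rfloor})$ faces.

Let $U$ be the set of vertices lying on unbounded edges. Distinct unbounded edges give distinct vertices of the polytope $\{x\in X\mid\mathbf 1^{\mathrm T}x=T\}$, which has dimension at most $d-1$ and at most $n$ facets. Hence $|U|=O(n^{\lfloor(d-1)/2\rfloor})$.

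Consider a facet $F$ of $X_{\mathrm p}$, and a linear form $w$ whose set of maximizers on $X_{\mathrm p}$ is $F$. If $w$ is bounded from above on $X$, then $F$ is the convex hull of the vertices of a face of $X$. There are $O(n^{\lfloor d/2\rfloor})$ such facets.

Otherwise, from each vertex of $F$ there starts an edge of $X$ along which $w$ increases. This edge cannot end in another vertex. Therefore all vertices of $F$ belong to $U$, and $F$ is a face of $\operatorname{conv}U$. There are $O(|U|^{\lfloor d/2\rfloor})$ such faces. ∎

**3. Auxiliary constructions.** By a *shadow* of a polytope we mean a polygon which is its affine image. The first proposition is a form of a result of [1]. We prove it because we need exact counts when the dimension varies.

PROPOSITION 3. *Let $q\geqslant4$ be even and let $r\geqslant1$. There is a $2r$-dimensional polytope $G_r\subset R^{2r}$, given by $qr$ inequalities, whose projection onto the last two coordinates is the $q^r$-gon with the vertices*

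$$(s,s^2),\qquad s=\tfrac12,\tfrac32,\dots,q^r-\tfrac12 .$$

Proof. Start with a single point $G_0$, on which we put $s=\frac12$ and $t=\frac14$. Suppose that $G_r$ is constructed. Denote its last two coordinates by $s,t$ and put $N=q^r$, so that $0<s<N$ on $G_r$. For $0\leqslant j<q$ define

$$a_j(s)=\begin{cases}jN+s&\text{for even }j,\\ (j+1)N-s&\text{for odd }j,\end{cases}\qquad b_j(s)=a_j(s)^2-s^2 .$$

Both functions are affine in $s$, and $jN<a_j(s)<(j+1)N$.

The points $(a_j(s),b_j(s))$ lie on a parabola, so they are the vertices of a $q$-gon $\Pi(s)$. Each side joins two indices $i,j$ which are consecutive modulo $q$, hence of opposite parity. It lies on the line

$$\eta=(a_i+a_j)\,\xi-(a_ia_j+s^2).$$

Here $a_i+a_j$ is constant and $a_ia_j+s^2$ is affine in $s$. Therefore the full-dimensional polytope

$$G_{r+1}=\{(u,s',t')\mid u\in G_r,\ (s',\,t'-t(u))\in\Pi(s(u))\}$$

is given by $q$ additional linear inequalities.

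This polytope is the convex hull of the images of $G_r$ under the $q$ affine maps $u\mapsto(u,\ a_j(s),\ t+b_j(s))$. So its projection is the convex hull of the points $(a_j(s),a_j(s)^2)$ with $s=\frac12,\dots,N-\frac12$. The numbers $a_j(s)$ run through $\frac12,\dots,qN-\frac12$. ∎

COROLLARY 2. *For even $q\geqslant4$ and $r\geqslant1$, a shadow with $q^r$ sides occurs for a bounded set of type $(2r,(q-2)r)$, and also for a bounded set of type $((q-2)r+1,\,2r-1)$.*

Proof. The first set is $G_r$. For the second, move the origin inside $G_r$ and write its inequalities as $g_j^{\mathrm T}u\leqslant1$. The polar of the shadow has $q^r$ sides. It is the section of $\operatorname{conv}\{g_1,\dots,g_{qr}\}$ by the plane of the last two coordinates. Hence it is a linear image of the set of all $x\geqslant0$ in $R^{qr}$ such that $\mathbf 1^{\mathrm T}x=1$ and the first $2r-2$ coordinates of $\sum_jx_jg_j$ vanish. These $2r-1$ equations are independent, because the $g_j$ affinely span $R^{2r}$. ∎

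The next proposition is the main step. One shadow can be used $m$ times independently, at the price of three variables for each use and five equations altogether.

PROPOSITION 4. *If a bounded set $P$ of type $(d,k)$ has a shadow with $N$ sides, then for every $m\geqslant1$*

$$\Phi(d+3m+2,\ k+5)\geqslant(N/2)^m .$$

Proof. Choose coordinates $(s,t)$ in the plane so that the shadow lies in $[0,1]^2$, has no vertical side, and has $N'\geqslant N/2$ lower sides. Write the inequalities of these sides as

$$t\geqslant\alpha_js+\beta_j(1-s),\qquad j=1,\dots,N'.$$

Let $x\mapsto(s(x),t(x))$ be the map of $P$ onto the shadow. Add to the system of $P$ the nonnegative variables $\lambda_i,s_i,\bar s_i$ for $0\leqslant i\leqslant m$ and $t_0,t_1,\bar t_0,\bar t_1$, together with the equations

$$\sum_i\lambda_i=1,\quad \sum_is_i=s(x),\quad \sum_i\bar s_i=1-s(x),\quad t_0+t_1=t(x),\quad \bar t_0+\bar t_1=1-t(x). \tag{3.1}$$

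We obtain a bounded set $P'$ of type $(d+3m+2,k+5)$.

Variables in the same sum of (3.1) have equal columns, so at a vertex each sum has at most one nonzero term. If we keep one variable in each sum and set the others to zero, we get a face which is an affine copy of $P$. Thus the vertices of $P'$ are exactly the points for which $x$ is a vertex of $P$ and each sum has at most one nonzero term.

Let $L$ be given by

$$s_i+\bar s_i=\lambda_i\quad(0\leqslant i\leqslant m),\qquad t_0+\bar t_0=\lambda_0 .$$

The vertices of $P'$ in $L$ are the following points $z(v,i)$, where $v$ is a vertex of $P$ and $0\leqslant i\leqslant m$. We have $x=v$, $\lambda_i=1$, $s_i=s(v)$ and $\bar s_i=1-s(v)$. The pair $(t(v),1-t(v))$ stands in $(t_0,\bar t_0)$ if $i=0$, and in $(t_1,\bar t_1)$ if $i\geqslant1$. All other coordinates vanish.

Choose any $j_1,\dots,j_m\in\{1,\dots,N'\}$ and put

$$\psi=t_1-\sum_{i=1}^m(\alpha_{j_i}s_i+\beta_{j_i}\bar s_i).$$

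Then $\psi(z(v,0))=0$. For $i\geqslant1$ we have $\psi(z(v,i))\geqslant0$, with equality exactly when $v$ is mapped into the side $j_i$. So different choices give different proper faces of $P'_L$.

Let an affine function $\psi'$ vanish on the face $\psi=0$. For $i\geqslant1$,

$$\psi'(z(v,i))=\psi'(z(v,i))-\psi'(z(v,0)).$$

The coordinates $x$ cancel on the right-hand side. What remains is an affine function of $(s(v),t(v))$ in which the coefficient $\gamma$ of $t(v)$ does not depend on $i$. This function vanishes at both ends of the side $j_i$, so it equals $\gamma\,\big(t-\alpha_{j_i}s-\beta_{j_i}(1-s)\big)$.

Hence $\psi'=\gamma\psi$ on $P'_L$, and the face is a facet by Remark 2(ii). Thus $\varphi(P'_L)\geqslant(N')^m$, and Corollary 1 applies. ∎

To get the exact order in fixed dimension we cannot afford to lose any dimension. There we shall use the following set.

PROPOSITION 5. *Let $d\geqslant3$. Suppose that a full-dimensional polytope $G\subset R^{d-1}$, given by $l$ inequalities, has a shadow with $N\geqslant8$ vertices. Then there are linear forms $g_0,\dots,g_l$ in $(y,z)\in R^2\times R^{d-2}$, with all coefficients of $z$ positive, such that the set*

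$$Z=\{(y,z)\geqslant0\mid g_0\geqslant1,\ g_1\geqslant0,\dots,g_l\geqslant0\}$$

*has the following property. The projection $S$ of $Z_{\mathrm p}$ onto the $y$-plane is a polygon containing $0$, with at least $N/4-1$ sides not passing through $0$.*

Proof. Move the origin inside $G$ and identify $G$ with $G\times\{1\}\subset R^d$. Let $C=\{g_1\geqslant0,\dots,g_l\geqslant0\}$ be the cone over $G$, where the forms $g_j$ are nonzero, and let $g_0$ be the last coordinate. We may take the shadow to be $\pi(G)$, where $\pi\colon R^d\to R^2$ is linear and $\pi(0,\dots,0,1)=0$. After a rotation of the plane, at least $N/4$ of its vertices lie in the nonnegative quadrant.

The kernel of $\pi$ meets the interior of $C$, so it has a basis $b_3,\dots,b_d$ lying in this interior. Choose $b_1,b_2$ mapped by $\pi$ to the unit vectors, and let $(y,z)$ be the coordinates in the basis $b_1,\dots,b_d$. Then $\pi(y,z)=y$, and all coefficients of $z$ in $g_0,\dots,g_l$ are positive.

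Subtracting $\mu(b_3+\dots+b_d)$ from $b_1$ and $b_2$ preserves these properties and replaces $z$ by $z+\mu(y_1+y_2)\mathbf 1$. For large $\mu$, every vertex of $G$ with $y\geqslant0$, $y\neq0$ therefore has $z\geqslant0$.

Now $Z$ is a truncated cone, and $Z_{\mathrm p}=G\cap\{(y,z)\geqslant0\}$. So $S$ lies both in the shadow and in the quadrant. It contains all vertices of the shadow lying in the quadrant, and it contains $0=\pi(b_3/g_0(b_3))$. These points, at least $N/4+1$ in number, are vertices of $S$. Only two sides pass through the vertex $0$. ∎

**4. Sets $X_{\mathrm p}$ with many facets.** Proposition 4 needs more than three equations, so the case $k=3$ requires a separate construction.

THEOREM 2. *For every integer $a\geqslant3$ there is a set $X$ with three equations and $n=4a^3+4a^2+2a$ variables such that $X_{\mathrm p}$ has at least $(a-1)^{a^3}$ facets. In particular, $\Phi(6a^3,3)\geqslant(a-1)^{a^3}$.*

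Proof. Take the grid $\Gamma=\{1,\dots,a\}\times\{1,\dots,2a^2\}$ and, as in [7], the $a^3$ *oblique* lines

$$\xi_2=\sigma\xi_1+\tau,\qquad \sigma\in\{1,\dots,a\},\quad\tau\in\{1,\dots,a^2\}.$$

Each of them contains $a$ points of $\Gamma$. Let $\mathcal L$ consist of these lines and of the $2a^2+a$ horizontal and vertical lines through $\Gamma$.

On each $\ell\in\mathcal L$ choose two *ends* $u_\ell,v_\ell$ outside $\operatorname{conv}\Gamma$, so that the segment between them contains $\ell\cap\Gamma$. Choose the ends one after another. A new end on $\ell$ should lie on no other line of $\mathcal L$, and on no line other than $\ell$ joining an earlier end to a point of $\Gamma$. This excludes only finitely many positions. It ensures that a segment joining two ends meets $\Gamma$ only if they belong to the same line of $\mathcal L$. Let $E$ be the set of ends.

The form $\rho(\xi)=\xi_1+\xi_2$ is constant on no line of $\mathcal L$. Let $P$ be the set of nonnegative $(x,y)\in R^\Gamma\times R^E$ satisfying

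$$\sum_{\xi\in\Gamma}x_\xi=1,\qquad\sum_{u\in E}y_u=1,\qquad\sum_{\xi\in\Gamma}x_\xi\,\rho(\xi)=\sum_{u\in E}y_u\,\rho(u). \tag{4.1}$$

There are $2a^3+2(a^3+2a^2+a)=n\leqslant6a^3$ variables. Let $L$ be given by the vector equation $\sum x_\xi\,\xi=\sum y_u\,u$.

A vertex of $P$ has at most three positive coordinates. If it lies in $L$, then at least two of them are among the $y_u$, since no end belongs to $\operatorname{conv}\Gamma$. By the choice of the ends, the vertex is one of the points $z(\xi,\ell)$, $\xi\in\ell\cap\Gamma$, defined by

$$x_\xi=1,\quad y_{u_\ell}=1-\theta,\quad y_{v_\ell}=\theta,\qquad\text{where }\xi=(1-\theta)u_\ell+\theta v_\ell .$$

Conversely, each $z(\xi,\ell)$ is a vertex, because $\rho(u_\ell)\neq\rho(v_\ell)$ makes its three columns independent.

By the first equation of (4.1), every affine function agrees on $P$ with a linear one. Giving a linear function is the same as giving a function $\zeta$ on $\Gamma$ and an affine function $\lambda_\ell$ on each line $\ell$. Its value at $z(\xi,\ell)$ is $\zeta(\xi)-\lambda_\ell(\xi)$.

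Take $\zeta(\xi)=\xi_1\xi_2$. On horizontal and vertical lines this function is affine, and there we put $\lambda_\ell=\zeta$. For each oblique line choose any $j_\ell\in\{1,\dots,a-1\}$ and define $\lambda_\ell$ by

$$\zeta(\xi)-\lambda_\ell(\xi)=\sigma(\xi_1-j_\ell)(\xi_1-j_\ell-1)\qquad\text{for }\xi\in\ell .$$

The resulting function $\psi$ is nonnegative on $P_L$, and it is not identically zero since $a\geqslant3$. Different choices of the numbers $j_\ell$ give different faces $\psi=0$.

Suppose that $(\zeta',\lambda')$ vanishes on such a face. Then $\zeta'$ is affine along each row and each column of $\Gamma$. Hence $\zeta'-\gamma\xi_1\xi_2$ is affine for some number $\gamma$. On each line $\ell$, the difference $(\zeta'-\lambda'_\ell)-\gamma(\zeta-\lambda_\ell)$ is therefore affine. It vanishes at two points, so it is zero.

By Remark 2(ii), each of the $(a-1)^{a^3}$ faces is a facet of $P_L$. Corollary 1 and Remark 1 complete the proof. ∎

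THEOREM 3. *There is an absolute constant $\kappa>0$ such that for all $d\geqslant2$ and $k\geqslant3$, with $n=d+k$,*

$$\binom nk^{\kappa d}\leqslant\Phi(d,k)\leqslant\binom nk^{d}.$$

*For $d,k\geqslant8$ one can take $\kappa=1/1024$.*

Proof. The upper bound is (1.2). For the lower bound we distinguish three cases, which together cover all pairs $(d,k)$.

*Case 1: $d,k\geqslant8$.* Put $\mu=\min(d,k)$, $\nu=\max(d,k)$ and

$$r=\lfloor\mu/8\rfloor,\qquad m=\lfloor d/8\rfloor,\qquad q=2\lfloor\nu/\mu\rfloor+2 .$$

Corollary 2 and Proposition 4 show that both

$$\Phi\big(2r+3m+2,\ (q-2)r+5\big)\quad\text{and}\quad\Phi\big((q-2)r+3m+3,\ 2r+4\big)$$

are at least $(q^r/2)^m$. We have $2r\leqslant\mu/4$, $(q-2)r\leqslant\nu/4$ and $3m\leqslant3d/8$. So the first pair of arguments is at most $(d,k)$ if $d\leqslant k$, and the second is at most $(d,k)$ if $k\leqslant d$.

Since $q\geqslant4$, $r\geqslant\mu/16$ and $m\geqslant d/16$, Remark 1 gives

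$$\Phi(d,k)\geqslant q^{rm/2}\geqslant q^{\mu d/512}.$$

Also $q\geqslant n/\mu$, whence $\binom nk\leqslant(en/\mu)^\mu\leqslant q^{2\mu}$. Thus $\Phi(d,k)\geqslant\binom nk^{d/1024}$.

*Case 2: $3\leqslant k\leqslant7$ and $d\geqslant162$.* Apply Theorem 2 with $a=\lfloor(d/6)^{1/3}\rfloor\geqslant3$. It gives $\log\Phi(d,k)=\Omega(d\log d)$, while $d\log\binom nk=O(d\log d)$.

*Case 3: $2\leqslant d<162$.* A polygon with $k+2$ sides is of type $(2,k)$, so $\Phi(d,k)\geqslant k+2$. On the other hand, $d\log\binom nk\leqslant d^2\log n=O(\log(k+2))$. ∎

Taking $k=3$ and $k=\lfloor n/2\rfloor$, and using (1.2), we obtain the following.

COROLLARY 3. *As $n\to\infty$,*

$$\Phi(n-3,3)=n^{\Theta(n)}\qquad\text{and}\qquad\max_k\Phi(n-k,k)=2^{\Theta(n^2)} .$$

THEOREM 4. *For fixed $d\geqslant3$ and $n=d+k\to\infty$,*

$$\Phi(d,k)=\Theta\big(n^{\lfloor d/2\rfloor\lfloor(d-1)/2\rfloor}\big).$$

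Proof. The upper bound is Proposition 2. Put $m=\lfloor d/2\rfloor$ and $r=\lfloor(d-1)/2\rfloor$, and let $q\geqslant8$ be even. Let $G=G_r$ if $d$ is odd, and $G=G_r\times[0,1]$ if $d$ is even. Take $Z$ and $S$ from Proposition 5, with $N=q^r$ and $l\leqslant qr+2$.

Divide the coordinates of $x\in R^d$ into *blocks*: $m$ pairs and, for odd $d$, the single coordinate $x_d$. For a block $B$, let $y^B$ consist of its coordinates and $z^B$ of all the others. For a pair put $Z^B=Z$ and $S^B=S$. For the single block put $Z^B=\{x\geqslant0\mid\mathbf 1^{\mathrm T}x\geqslant1\}$ and $S^B=[0,1]$. In both cases $S^B$ is the projection of $Z^B_{\mathrm p}$ onto the coordinates $y^B$, and it contains $0$.

For $\varepsilon>0$ define

$$Z^B_\varepsilon=\{x\mid(y^B,z^B/\varepsilon)\in Z^B\},\qquad X^\varepsilon=\bigcap_BZ^B_\varepsilon .$$

Besides $x\geqslant0$, the set $X^\varepsilon$ is given by at most $m(qr+3)+1$ inequalities. Each of them belongs to one block and has the form

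$$\alpha^{\mathrm T}y^B+\varepsilon^{-1}\beta^{\mathrm T}z^B\geqslant\gamma, \tag{4.2}$$

where all coordinates of $\beta$ are positive and $\alpha,\beta,\gamma$ do not depend on $\varepsilon$.

Let $|\cdot|$ denote the sum of absolute values. There is a constant $H$, independent of $\varepsilon$, with this property: if $x\geqslant0$ does not satisfy (4.2) strictly, then $|z^B|\leqslant\varepsilon H(1+|x|)$. If this happens for two different blocks $B,B'$, then

$$|x|\leqslant|z^B|+|z^{B'}|\leqslant2\varepsilon H(1+|x|).$$

For $\varepsilon\leqslant1/(4H)$ it follows that $x$ lies in the ball $|x|\leqslant4\varepsilon H$.

Consider a point outside this ball which is a vertex of $X^\varepsilon$ or of one of the sets $Z^B_\varepsilon$. As it is not the origin, it satisfies with equality an inequality (4.2) of some block $B$; in the second case this is the block of the set in question. The inequalities of all other blocks then hold strictly, so $X^\varepsilon$ and $Z^B_\varepsilon$ coincide near the point. Thus, outside the ball, the vertices of $X^\varepsilon$ are exactly the points $(y^B,\varepsilon z^B)$ for which $(y^B,z^B)$ is a vertex of some $Z^B$.

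Moreover, for a suitable constant $H'$ and all small $\varepsilon$, the point $\varepsilon H'\mathbf 1$ belongs to $X^\varepsilon$. So a vertex minimizing $\mathbf 1^{\mathrm T}x$ tends to $0$. We conclude that, as $\varepsilon\to0$, the polytope $X^\varepsilon_{\mathrm p}$ tends to the subdirect sum

$$W=\operatorname{conv}\bigcup_BS^B ,$$

where $S^B$ is placed in the coordinate subspace of $B$. The polytope $W$ is $d$-dimensional.

For each pair $B$ choose a side of $S$ not passing through $0$, and write its inequality as $\alpha_B^{\mathrm T}y\leqslant1$. For the single block put $\alpha_B=1$. The inequality $\sum_B\alpha_B^{\mathrm T}y^B\leqslant1$ is valid on $W$ and is tight at $d$ linearly independent points, so it defines a facet. Different choices give different facets.

By Remark 2(iii) and Remark 1,

$$\Phi\big(d,\ m(qr+3)+1\big)\geqslant(q^r/4-1)^m .$$

Given a large $k$, take the greatest even $q$ with $m(qr+3)+1\leqslant k$. Then $q=\Theta(n)$, and the right-hand side is of order $n^{rm}$. ∎

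**5. Numerical examples.** The first two examples show what happens when a third equation is allowed.

Example 2. Let $m\geqslant2$, and let $X$ consist of the nonnegative $(x,y)\in R^m\times R^m$ with

$$\sum_ix_i=\sum_iy_i,\qquad\sum_i i\,x_i-\sum_i(i-1)\,y_i=1 .$$

By Theorem 1, $X_{\mathrm p}$ is cut from $X$ by the inequalities

$$w_i=\sum_{j\leqslant i}(y_j-x_j)\geqslant0,\qquad 1\leqslant i<m .$$

The cone over $X_{\mathrm p}$ is the cone of flows in a network with inner nodes $1,\dots,m$. The arc $y_i$ leads from the source to $i$, the arc $x_i$ from $i$ to the sink, and the arc $w_i$ from $i$ to $i+1$.

Delete any arc other than $y_1$ and $x_m$. Every remaining arc still lies on a path from the source to the sink, so some point of $X_{\mathrm p}$ makes only the inequality of the deleted arc tight. This gives $3m-3=3n/2-3$ facets. For even $n\geqslant4$, the bound of Theorem 1 is therefore sharp for $k=2$ up to an additive term of $3$.

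Example 3. Take $a=10$ in Theorem 2. We get a system of three equations in $4420$ variables. It has fewer than $1.5\cdot10^{10}$ basic feasible solutions, and their convex hull has at least $9^{1000}>10^{954}$ facets. With two equations in the same number of variables there are at most $6630$ facets.

Example 4. For $d=3,4,5,6,7,8$, the exponent in Theorem 4 equals $1,2,4,6,9,12$, respectively. In dimension five, for instance, $X$ has $O(n^2)$ faces, while $X_{\mathrm p}$ can have of order $n^4$ facets.

Remark 4. Our lower bounds concern systems in the original variables. Writing a point of $X_{\mathrm p}$ as a convex combination of vertices gives a system with auxiliary variables and at most $\binom nk$ inequalities. We do not know how far this can be shortened in the worst case. A lower bound of $2^{\Omega(n/\log n)}$ follows from [2] and Proposition 1, together with the bound for knapsack polytopes of Göös, Jain and Watson [10].

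**References**

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), p. 57-90.

[2] G. Angulo, S. Ahmed, S. S. Dey and V. Kaibel, *Forbidden vertices*, Math. Oper. Res. 40 (2015), p. 350-360.

[3] L. J. Billera and C. W. Lee, *The numbers of faces of polytope pairs and unbounded polyhedra*, European J. Combin. 2 (1981), p. 307-322.

[4] E. Boros, K. Elbassioni, V. Gurvich and H. R. Tiwary, *Characterization of the vertices and extreme directions of the negative cycles polyhedron and hardness of generating vertices of 0/1-polyhedra*, arXiv:0801.3790.

[5] F. Castillo and L. Ferroni, *Almost factorial many facets for 0/1-polytopes*, arXiv:2608.27247.

[6] I. Czochralska, *Bilinear programming*, Zastos. Mat. 17 (1982), no. 3.

[7] G. Elekes, *Sums versus products in number theory, algebra and Erdős geometry*, in: Paul Erdős and his Mathematics II, Bolyai Soc. Math. Stud. 11 (2002), p. 241-290.

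[8] T. Fleiner, V. Kaibel and G. Rote, *Upper bounds on the maximal number of facets of 0/1-polytopes*, European J. Combin. 21 (2000), p. 121-130.

[9] D. Gale, *A theorem on flows in networks*, Pacific J. Math. 7 (1957), p. 1073-1082.

[10] M. Göös, R. Jain and T. Watson, *Extension complexity of independent set polytopes*, arXiv:1604.07062.

[11] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni and V. Gurvich, *Generating all vertices of a polyhedron is hard*, Discrete Comput. Geom. 39 (2008), p. 174-190.

[12] V. Klee, *Polytope pairs and their relationship to linear programming*, Acta Math. 133 (1974), p. 1-25.

[13] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika 17 (1970), p. 179-184.

[14] — *Constructions for projectively unique polytopes*, Discrete Math. 14 (1976), p. 347-358.

[15] K. G. Murty, *Solving the fixed charge problem by ranking the extreme points*, Operations Res. 16 (1968), p. 268-279.

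SUMMARY

We estimate the largest number of facets of the convex hull of the basic feasible solutions of $k$ independent equations in $n$ nonnegative variables, where the feasible set may be unbounded. For $k\leqslant2$ this number is at most $3n/2$. For $3\leqslant k\leqslant n-2$ its logarithm is of order $(n-k)\log\binom nk$, uniformly in $n$ and $k$. For fixed $d=n-k\geqslant3$ the number itself is of order $n^{\lfloor d/2\rfloor\lfloor(d-1)/2\rfloor}$.
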